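\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\stack}[2]{\begin{pmatrix}#1\\ #2\end{pmatrix}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf Cross-Approximation Near a Low Rank Matrix:
Further Loops Can Be Exponentially Worse Than the First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-Approximation (C--A) iterations compute a CUR approximation of a matrix
$W$ by maximizing the volume of a submatrix alternately over its rows and over
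its columns. Luan, Pan, and Svadlenka showed that one loop of two such steps
suffices for a matrix of rank $r$, and extended this by continuity to an
unspecified neighborhood. We determine how far this extension goes for
$r\times r$ submatrices and the Chebyshev norm. Let $\sigma=\sigma_{r+1}(W)$,
and suppose that $\sigma$ is at most $\delta$ times the smallest singular value
of the submatrix selected at the first step. With exact maximization at every
step, the worst case error after one loop equals $(1+r/(1-\delta))\sigma$ for
$0<\delta<1$. Further loops can destroy this accuracy. For $0<\delta\le1/2$
their worst case error lies between $c\,r\,e^{cr\sqrt\delta}\sigma$ and
$(r+1)e^{6r\sqrt\delta}\sigma$, where $c>0$ is an absolute constant. Thus an
error in $O(r\sigma)$ is guaranteed after one loop already for $\delta=1/2$,
but after all loops only for $\delta=O(r^{-2})$. For fixed $\delta$ and large
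$r$ we also construct inputs on which the final error is exponential in $r$ for
every implementation whose steps are locally maximal within a factor of $1.09$.
\end{abstract}

\section{Introduction}

{\bf 1.1. The problem.}
A nonsingular $r\times r$ submatrix $A$ of a matrix $W$, called a
{\em generator}, defines the low rank approximation (LRA) $CA^{-1}R$, where $C$
and $R$ consist of the columns and rows of $W$ that pass through $A$. If $A$ has
maximal {\em volume} $|\det A|$, then no entry of the error exceeds
$(r+1)\sigma$ in modulus, where $\sigma:=\sigma_{r+1}(W)$ \cite{GT01}.
C--A iterations look for a generator of large volume at sublinear cost. One step
optimizes the rows for fixed columns, and the next step optimizes the columns
for fixed rows. The two steps make up a {\em loop}.

Luan, Pan, and Svadlenka \cite[Part III]{LPS19} showed that if $W$ has rank $r$
and the initial columns are independent, then one loop reaches the maximal
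volume. They extended this by continuity to nearby matrices, provided that the
initial columns have numerical rank $r$ \cite[Remark 13.1]{LPS19}. Two questions
remain. How far from rank $r$ may $W$ be? And does the guarantee survive if one
keeps iterating?

The second question may seem harmless. Further loops can only increase the
volume, and the error bound of \cite{GT01} improves as the volume grows. In the
tests of \cite[Section 15]{LPS19}, five loops were better than one for four of
the five input families and slightly worse for the remaining one.

\medskip
{\bf 1.2. Our results.}
We work with real matrices, $r\times r$ generators, exact arithmetic, and the
Chebyshev (largest entry) norm. Let $A_1$ be the generator selected at the first
step, and assume that $\sigma\le\delta\,\sigma_r(A_1)$. Thus $\delta$ bounds the
distance from $W$ to rank $r$ in units of $\sigma_r(A_1)$. If every step
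maximizes the volume exactly, then the worst case ratio of the error to $\sigma$
is as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & range of $\delta$ & worst case ratio\\ \hline
after one loop & $0<\delta<1$ & $1+r/(1-\delta)$\\
after one loop & $\delta\ge1$ & unbounded\\
over all loops & $0<\delta\le1/2$ &
between $c\,r\,e^{cr\sqrt\delta}$ and $(r+1)e^{6r\sqrt\delta}$\\ \hline
\end{tabular}
\end{center}

Our main contribution is the lower bound in the last line. For large
$r\sqrt\delta$ we construct a $2r\times2r$ matrix on which the first loop has
error at most $(2r+1)\sigma$. Every step has a unique maximizer, and the volume
increases strictly until the iterations become stationary. The error is then at
least $c\,r\,e^{cr\sqrt\delta}\sigma$.

The same square root governs the volume. In the worst case one loop misses the
maximal volume by a factor $e^{\Theta(r\sqrt\delta)}$, for $\delta\le1/2$ and
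large $r\sqrt\delta$. The perturbation bound for the volume of a single matrix
\cite[Theorem 4.3]{LPS19} might suggest the factor $(1+O(\delta))^r$, but no
such bound holds for the iterations.

In practice a step only achieves local maximality within a tolerance $h$. For
such steps the bound for one loop holds with an extra factor $h^2$, and all
loops are accurate if $\delta\le1/(10h^2r^2)$. For large $r\delta$, a variant of
our construction leads {\em every} such implementation with $h\le1.09$ to an
error of at least $c\,r\,e^{cr\delta}\sigma$. We do not claim that this last
exponent is sharp. We have not optimized the constant $c$, and it is very small.
Example \ref{ex} shows the mechanism of growth at small ranks.

\medskip
{\bf 1.3. Related works.}
On C--A iterations and the computation of their steps see \cite{T00},
\cite{GOSTZ10}, and \cite{GE96}. The error bounds of \cite{GT01}, \cite{OZ18},
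and most recently \cite{U26} need a generator whose volume is nearly maximal at
least under {\em simultaneous} exchanges of a row and a column. As noted in
\cite{U26}, the usual search ensures maximality only under separate exchanges.
Probabilistic analyses of that search appear in \cite{O17} for rank one and in
\cite{ZO21}. The perturbation theory of \cite{HH21} and \cite{H26} treats fixed
index sets, whereas we follow the sets that the iterations select.

It is well known that a bad start can trap C--A iterations, and that greedy
pivoting, which raises the rank at each step, can lose an exponential factor
(see \cite{CKM20}). In our examples the rank is fixed and the first loop is
provably accurate. We know of no earlier example in which the iterations
themselves cause an exponential loss.

Our proof of the bound for one loop refines the bordering argument of
\cite{GT01}. Hard inputs for cross approximation have been defined through their
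inverses before, e.g., in \cite[Theorem 3]{U26}. Geometric growth under
multipliers of modulus at most 1 is familiar from the examples of Wilkinson and
Kahan. We also use the total unimodularity of incidence matrices.

\medskip
{\bf 1.4. Organization of the paper.}
Part I (Sections \ref{sdef} and \ref{sca}) fixes notation and recalls known
facts. In Part II we state our three main results (Section \ref{smain}) and prove
the first two (Sections \ref{sone} and \ref{stwo}). Part III (Sections
\ref{sover}--\ref{sthree}) contains the constructions that prove the third.

\bigskip
\noindent{\bf\large PART I. BACKGROUND MATERIAL}

\section{Basic Definitions and Two Lemmas}\label{sdef}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_C$ for the Chebyshev
norm, $\one$ for a vector of ones, and $W_{\I,\J}$ for the submatrix with row set
$\I$ and column set $\J$. The volume $v_2(M)$ of a $k\times l$ matrix is the
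product of its $\min\{k,l\}$ singular values. For $W\in\mathbb R^{m\times n}$ and
$1\le r<\min\{m,n\}$, let $\sigma:=\sigma_{r+1}(W)$, and let $V(W)$ be the
largest volume of an $r\times r$ submatrix. The {\em error matrix} of a generator
$A=W_{\I,\J}$ is
\[
E:=W-W_{:,\J}A^{-1}W_{\I,:}.
\]

\begin{lemma}[\cite{GT01}]\label{lgt}
The matrix $E$ vanishes in the rows $\I$ and in the columns $\J$. Its other
entries satisfy $|E_{ij}|=v_2(W_{\I\cup\{i\},\J\cup\{j\}})/v_2(A)$, and
\[
\|E\|_C\le(r+1)\,\sigma\,V(W)/v_2(A).
\]
\end{lemma}

\begin{proof}
The first two claims are properties of the Schur complement. If the bordered
matrix $M:=W_{\I\cup\{i\},\J\cup\{j\}}$ is nonsingular, then the cofactor formula
gives $1/\sigma\le\|M^{-1}\|\le(r+1)V(W)/v_2(M)$.
\end{proof}

The next lemma combines Jacobi's identity for complementary minors with the
block formula for the inverse \cite[Sections 0.7.3 and 0.8.4]{HJ13}.

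\begin{lemma}\label{ljac}
Let $H$ be nonsingular, $W=H^{-T}$, and $|\I|=|\J|$. Write $A=W_{\I,\J}$ and
$G=H_{\I^c,\J^c}$. Then $v_2(A)=v_2(G)/v_2(H)$. If $G$ is nonsingular, then
\[
E_{\I^c,\J^c}=G^{-T},\qquad A^{-T}=H_{\I,\J}-H_{\I,\J^c}G^{-1}H_{\I^c,\J}.
\]
\end{lemma}

\section{C--A Iterations}\label{sca}

A {\em strip} of $W$ is a submatrix made up of $r$ columns or of $r$ rows. Two
index sets of the same size are {\em neighbors} if they differ by one exchange.

\begin{definition}
Let $h\ge1$. A nonsingular $r\times r$ submatrix $A$ of a strip is
{\em $h$-maximal} if no $r\times r$ submatrix of this strip has volume greater
than $h\,v_2(A)$. It is {\em locally $h$-maximal} if this holds for the
submatrices of the strip whose index sets are neighbors of that of $A$.
\end{definition}

By Cramer's rule, $A$ is locally $h$-maximal in a column strip $C$ if and only if
$\|CA^{-1}\|_C\le h$. By Hadamard's bound it is then $(h\sqrt r)^r$-maximal
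(cf.\ \cite{GOSTZ10}). The same applies to row strips by transposition.

The iterations start from $r$ linearly independent columns. An odd step selects a
generator in the strip of the current columns, and an even step selects one in
the strip of the current rows. We call a step (locally) $h$-maximal if its output
is so. The iterations are {\em exact} if all steps are $1$-maximal; then the
volume never decreases. Let $A_t=W_{\I_t,\J_t}$ be the output of step $t$, let
$E_t$ be its error matrix, and write
\begin{equation}
\delta_t:=\sigma/\sigma_r(A_t)=\sigma\,\|A_t^{-1}\|.
\end{equation}
Thus $\J_1$ is the initial column set, and $E_2$ is the error after one loop.

\begin{definition}
A submatrix is {\em forced} in its strip if it is the only locally
$1.09$-maximal submatrix of this strip.
\end{definition}

A forced submatrix is the unique one of maximal volume in its strip. Every
locally $h$-maximal step with $h\le1.09$ must select it.

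\bigskip
\noindent{\bf\large PART II. ACCURACY OF C--A ITERATIONS}

\section{Main Results}\label{smain}

\begin{theorem}[Main Result 1]\label{t1}
Suppose that all steps are locally $h$-maximal. If $\delta_t<1$, then
\begin{equation}\label{eone}
\|E_{t+1}\|_C\le h^2\Big(1+\frac r{1-\delta_t}\Big)\sigma .
\end{equation}
For every $r$ and every $\delta\in(0,1)$ there is a run of exact iterations with
$\delta_1=\delta$ for which (\ref{eone}) is an equality with $h=t=1$. Over exact
runs with $\delta_1=1$, the ratio $\|E_2\|_C/\sigma$ is unbounded.
\end{theorem}

\begin{theorem}[Main Result 2]\label{t2}\mbox{}

(i) If all steps are locally $h$-maximal and $\delta_1\le1/(10h^2r^2)$, then
$\|E_t\|_C\le h^2(2r+1)\sigma$ for all $t\ge2$.

(ii) Let $0<\delta\le1/2$. If the first two steps are $h$-maximal and
$\delta_1\le\delta$, then
\begin{equation}\label{evol}
V(W)\le h^2e^{6r\sqrt\delta}\,v_2(A_2).
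\end{equation}
If in addition no later step decreases the volume, then for all $t\ge2$
\[
\|E_t\|_C\le h^2(r+1)e^{6r\sqrt\delta}\sigma.
\]
\end{theorem}

\begin{theorem}[Main Result 3]\label{t3}
There are absolute constants $c,c_0>0$ such that the following holds for
$0<\delta\le1/2$.

(i) If $r\sqrt\delta\ge c_0$, then there are a $2r\times2r$ matrix $W$ and an
initial column set for which every step of the exact iterations has a unique
maximizer, $\delta_1\le\delta$, and the generators are constant from some step
$T$ on, with
\[
\|E_T\|_C\ge c\,r\,e^{cr\sqrt\delta}\sigma>0 .
\]
Moreover $V(W)\ge\frac c2e^{cr\sqrt\delta}\,v_2(A_t)$ for all $t$.

(ii) If $r\delta\ge c_0$, then the same holds with $e^{cr\delta}$ in place of
$e^{cr\sqrt\delta}$ and with every generator forced in its strip.
\end{theorem}

\begin{corollary}
Let $\Phi(r,\delta)$ be the supremum of $\|E_t\|_C/\sigma$ over all $t\ge2$ and
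all runs of exact iterations with $0<\delta_1\le\delta$. There is an absolute
constant $c>0$ such that for all $r\ge1$ and $0<\delta\le1/2$,
\[
c\,r\,e^{cr\sqrt\delta}\le\Phi(r,\delta)\le(r+1)e^{6r\sqrt\delta}.
\]
\end{corollary}

\begin{proof}
Theorems \ref{t2}(ii) and \ref{t3}(i) give everything except the lower bound for
$r\sqrt\delta<c_0$. There Theorem \ref{t1} gives $\Phi(r,\delta)\ge r$, and we
decrease $c$ so that $ce^{cc_0}\le1$.
\end{proof}

\begin{remark}
Theorem \ref{t1} provides a safeguard against the loss in Theorem \ref{t3}. Among
the steps before the last one, choose the $t$ with the largest $\sigma_r(A_t)$,
and output the CUR LRA built on $A_{t+1}$. This needs no knowledge of $\sigma$,
and its bound is at least as good as the bound for the first loop.
\end{remark}

\begin{remark}
Local maximality does not suffice for (\ref{evol}). Let $K$ be a Hadamard matrix
of order $r$, and let $W=XX^T$ for $X^T=(I_r\mid K)$. Then $W$ has rank $r$ and
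its leading block $I_r$ is locally $1$-maximal in both its strips, but
$V(W)\ge r^r$. Accordingly the maximality in \cite[Theorem 13.1]{LPS19} must be
understood over whole strips, as it is in \cite[Theorem 11.1]{LPS19}.
\end{remark}

\section{Proof of Main Result 1}\label{sone}

After transposing $W$ if necessary, we may assume that $A_t=W_{\I,\J}$ was
selected in $W_{:,\J}$ and $A_{t+1}=W_{\I,\K}$ in $W_{\I,:}$. Let
$s:=(E_{t+1})_{ij}\ne0$. Then $i\notin\I$, $j\notin\K$, and $\sigma>0$. Scale $W$
so that $\sigma=1$, and hence $\|A_t^{-1}\|=\delta_t$. The vectors
\[
x^T:=W_{i,\J}A_t^{-1},\qquad y:=A_{t+1}^{-1}W_{\I,j}
\]
have entries of modulus at most $h$.

Since $\sigma_{r+1}(W_{\I\cup\{i\},:})\le1$, there are $u\in\mathbb R^r$ and
$\tau\in\mathbb R$ with $\|u\|^2+\tau^2=1$ such that
$f^T:=u^TW_{\I,:}+\tau W_{i,:}$ satisfies $\|f\|\le1$. By the definitions,
\begin{equation}\label{ef}
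f_\J^T=(u+\tau x)^TA_t,\qquad f_j-f_\K^Ty=\tau s .
\end{equation}
The set $\K\cup\{j\}$ has $r+1$ elements, so it contains an index $l\notin\J$.
Let $b:=|f_l|$, and let $a$ be the norm of the remaining part of $f$. Then
$a^2+b^2\le1$, and (\ref{ef}) implies
\[
\|u\|\le\delta_ta+h\sqrt r\,|\tau|,\qquad |\tau s|\le h(\sqrt r\,a+b).
\]
Write $\lambda:=h^2/|s|$, $z:=(\sqrt r,1)^T$, and
$M:=\diag(\delta_t,0)+\lambda zz^T$. The two inequalities show that, entrywise,
\[
(\|u\|,|\tau|)^T\le M\,(a,b)^T .
\]
Hence $\|M\|\ge1$. Since $M$ is positive semidefinite, the matrix
$I-M=\diag(1-\delta_t,1)-\lambda zz^T$ is not positive definite. This means that
$\lambda\,(r/(1-\delta_t)+1)\ge1$, which proves (\ref{eone}).

For the equality, put
\[
s:=1+\frac r{1-\delta},\qquad
H:=\diag(\delta I_r,0)+\frac1s\one\one^T,\qquad W:=H^{-1}.
\]
The matrix $H$ is positive definite, while $I-H$ is positive semidefinite and
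singular by the choice of $s$. Therefore $\sigma=1/\|H\|=1$. Let $A$ be the
leading $r\times r$ block of $W$. All entries in the last row and column of $H$
equal $1/s$. By Lemma \ref{ljac}, $A$ is $1$-maximal in both its strips,
$A^{-1}=\delta I_r$, and the error of $A$ is $s$. So $A_1=A_2=A$ is the required
run.

Finally, for $W=\diag(I_r,L)$ with $L>1$ and $\J_1=\{1,\dots,r\}$, we have
$\sigma=\delta_1=1$ and $\|E_2\|_C=L$. \qed

\section{Proof of Main Result 2}\label{stwo}

Write $\alpha:=\sigma_r(A_1)$, and fix a matrix $Z$ of rank $r$ with
$\|W-Z\|=\sigma$.

\medskip
{\em Claim (i).} By Theorem \ref{t1} it suffices to prove that $\delta_t\le1/2$
for all $t$. This holds for $t=1$. Assume it for some $t$. The argument is
symmetric in rows and columns, so let $A_t=W_{\I,\J}$ be selected in $W_{:,\J}$
and $A_{t+1}$ in $W_{\I,:}$. With $q:=hr$, local maximality gives
\[
\|W_{\I_1,\J}A_t^{-1}\|\le q,\qquad \|A_{t+1}^{-1}W_{\I,\J_1}\|\le q .
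\]
Since $\|Z_{\I,\J}A_t^{-1}-I\|\le1/2$, the matrix $Z_{\I,\J}$ is nonsingular, and
\[
X:=Z_{\I_1,\J}Z_{\I,\J}^{-1}=(Z_{\I_1,\J}A_t^{-1})(Z_{\I,\J}A_t^{-1})^{-1}
\]
has norm at most $2(q+1/2)\le3q$. As $Z$ has rank $r$, we have
$Z_{\I_1,:}=XZ_{\I,:}$. Consequently
\[
\alpha-\sigma\le\sigma_r(Z_{\I_1,\J_1})\le3q\,\sigma_r(Z_{\I,\J_1})
\le3q\,\big(q\,\sigma_r(A_{t+1})+\sigma\big).
\]
Since $\alpha\ge10q^2\sigma$, it follows that
$3q^2\sigma_r(A_{t+1})\ge(10q^2-3q-1)\sigma\ge6q^2\sigma$. Thus
$\delta_{t+1}\le1/2$.

\medskip
{\em Claim (ii).} We first bound the volume of two stacked submatrices.

\begin{lemma}\label{lstack}
Let $F$ and $A$ be $r\times r$ submatrices of a column strip all of whose
$r\times r$ submatrices have volume at most $v$. Then
$v_2\stack F{xA}\le(1+x)^rv$ for all $x\ge0$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, the squared volume is at most
$\sum_k\binom rk^2x^{2k}v^2\le(1+x)^{2r}v^2$.
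\end{proof}

We also use the following comparison for $2r\times r$ matrices: if
$\|M'y\|\le\gamma\|My\|$ for all $y$, then $v_2(M')\le\gamma^rv_2(M)$.

Put $x:=\sqrt\delta$, so that $\sigma\le x^2\alpha$. Fix any $r\times r$
submatrix $D=W_{\I',\J'}$, and write $A:=A_1$, $C:=W_{\I',\J_1}$, and
$R:=W_{\I_1,\J'}$. Let $\tilde A,\tilde C,\tilde R$ be the corresponding
submatrices of $Z$. Since $\|\tilde AA^{-1}-I\|\le x^2$, we have
\begin{equation}\label{ea}
v_2(\tilde A)\ge(1-x^2)^rv_2(A)>0 .
\end{equation}
As $Z$ has rank $r$, we have $D=X\tilde R+\Delta$, where
$X:=\tilde C\tilde A^{-1}$ and $\|\Delta\|\le\sigma$. Write this as
\[
D=(X\mid xI)\stack{\tilde R}{\Delta/x}.
\]
By the Cauchy--Binet formula and the Cauchy--Schwarz inequality, $v_2(D)$ is at
most the product of the volumes of the two factors.

The first factor has volume
$v_2\stack X{xI}=v_2\stack{\tilde C}{x\tilde A}\big/v_2(\tilde A)$. For all $y$,
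\[
\Big\|\stack{\tilde C-C}{x(\tilde A-A)}y\Big\|
\le\sqrt{1+x^2}\,x^2\alpha\|y\|\le\frac54x\,\Big\|\stack C{xA}y\Big\| .
\]
Apply the comparison, then Lemma \ref{lstack} with $v=h\,v_2(A)$, and then
(\ref{ea}). This gives
\begin{equation}\label{efirst}
v_2(X\mid xI)\le h\,\Big(\frac{(1+\frac54x)(1+x)}{1-x^2}\Big)^r .
\end{equation}

The squared volume of the second factor is at most
\[
\det(\tilde R^T\tilde R+x^2\alpha^2I)=v_2(\tilde R\mid x\alpha I)^2 .
\]
For all $y$,
\[
\|y^T(\tilde R\mid x\alpha I)\|\le\|y^T(R\mid x\alpha I)\|+x^2\alpha\|y\|
\le(1+x)\,\|y^T(R\mid xA)\| .
\]
Both $R$ and $A$ lie in the row strip in which $A_2$ is $h$-maximal. The
transposed forms of the comparison and of Lemma \ref{lstack} therefore bound the
volume of the second factor by $h(1+x)^{2r}v_2(A_2)$.

Multiply this by (\ref{efirst}), and use $(1-x^2)^{-1}\le e^x$ for
$0\le x\le1/\sqrt2$. We obtain $v_2(D)\le h^2e^{6rx}v_2(A_2)$, which proves
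(\ref{evol}). The error bound follows from Lemma \ref{lgt}. \qed

\bigskip
\noindent{\bf\large PART III. HARD INPUTS FOR C--A ITERATIONS}

\section{Overview}\label{sover}

Complementation preserves the relation of being neighbors. By Lemma \ref{ljac},
a run of the iterations on a nonsingular matrix $H$, with generators $G_t$,
therefore corresponds to a run on $H^{-T}$ with the complementary index sets.
Forced generators correspond to forced generators, and the error of the second
run is $\|G_t^{-1}\|_C$. So we want generators whose volumes and inverses grow at
the same time. Blocks of size $2\times2$ suffice for this.

\begin{lemma}\label{lblock}
Let $U$ and $N$ be nonsingular $2\times2$ matrices with $\|N\|_C\ge1.1$ and
$|\det N|\ge1.1\,\|N\|_C$. Then $NU$ is forced in the strip $\stack U{NU}$.
\end{lemma}

\begin{proof}
Divide all volumes by $v_2(U)$. Then $U$ has volume $1$, $NU$ has volume
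$|\det N|$, and the four mixed submatrices have volumes $|N_{ij}|$. Each mixed
submatrix is a neighbor of both $U$ and $NU$. Thus every nonsingular submatrix
other than $NU$ has a neighbor whose volume is at least $1.1$ times as large.
\end{proof}

Put $\mu:=1.1$. The hypotheses on $N$ hold for $\mu I_2$ and for
\[
N_1:=\begin{pmatrix}1.1&-0.6\\1.1&0.6\end{pmatrix},\quad
N_2:=\begin{pmatrix}4&-3.4\\-3.4&4\end{pmatrix},\quad
N_3:=\begin{pmatrix}0.55&0.55\\-1.1&1.1\end{pmatrix},
\]
whose determinants are $1.32$, $4.44$, and $1.21$.

\begin{example}\label{ex}
Let $r$ be even. Let $H$ be the block lower bidiagonal matrix of order $r+2$ with
diagonal blocks $I,N_2^2,\dots,N_2^r$ and subdiagonal blocks
$N_2,N_2^3,\dots,N_2^{r-1}$. From the first block column, Lemma \ref{lblock}
forces $G_t=N_2^t$ for $t=1,\dots,r$. The eigenvalues of $N_2$ are $0.6$ and
$7.4$. Hence the corresponding run on $H^{-T}$, with $r\times r$ generators, has
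\[
\|E_t\|_C=\tfrac12\big((5/3)^t+7.4^{-t}\big),\qquad t=1,\dots,r.
\]
\end{example}

In this example $H$ has exponentially large entries, and so $\sigma$ is tiny
compared even with the first error. Section \ref{sbase} removes this defect and
makes $\delta_1$ bounded by an absolute constant. Section \ref{slift} then
divides $\delta_1$ by a factor of order $g^2$ while multiplying the rank by a
factor of order $g$. This produces the exponent $r\sqrt\delta$. In both sections
we pass to a limit by means of the following lemma.

\begin{lemma}\label{llim}
Let $C_\nu$ be a sequence of $m\times r$ matrices, and let $c_\nu>0$. Suppose
that $c_\nu v_2((C_\nu)_{\I,:})\to\varphi(\I)$ for every $r$-set $\I$. Suppose
also that $\I^*$ is the only set $\I$ such that $\varphi(\I)>0$ and
$\varphi(\I')\le1.09\,\varphi(\I)$ for all neighbors $\I'$ of $\I$. Then
$(C_\nu)_{\I^*,:}$ is forced for all large $\nu$.
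\end{lemma}

\begin{proof}
For large $\nu$ the strip has full rank, so it has a locally $1.09$-maximal
submatrix. Let $\I$ index such a submatrix for infinitely many $\nu$. Then
$\varphi(\I^*)\le(1.09\sqrt r)^r\varphi(\I)$, and hence $\varphi(\I)>0$. The
inequalities for the neighbors of $\I$ pass to the limit, so $\I=\I^*$. There are
only finitely many sets $\I$, and the lemma follows.
\end{proof}

\section{An Input with an Accurate Start and a Bad End}\label{sbase}

\begin{theorem}\label{tbase}
For every $k\ge1$ there are a square matrix $B$ of order $7k+1$ and a run of C--A
iterations on $B$ with $6k\times6k$ generators such that every generator is
forced, the generators are constant from step $T=6k-1$ on, and
\[
\|A_1^{-1}\|<3000,\qquad\|E_1\|<1.2,\qquad\|E_T\|_C>e^{0.03k}.
\]
\end{theorem}

\begin{proof}
We construct a matrix $H$ and a run on it with generators of order $k+1$. The run
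has $k$ stages. In each stage one distinguished entry of the generator decreases.
A second entry, which takes part in this stage only, increases by enough to raise
the volume. Direct multiplication gives
\[
N_2N_1=\begin{pmatrix}0.66&-4.44\\0.66&4.44\end{pmatrix},\qquad
N_3N_2N_1=\diag(0.726,\ 9.768).
\]
Put $\omega:=0.726\,\mu^3$, so that $\omega<0.97<e^{-0.03}$.

\medskip
{\em The matrix.} There are rows $w_0,\dots,w_k$. For each $s=1,\dots,k$ there
are two further rows $a_s,b_s$, two further ordered pairs of rows
$\mathcal R_s^1,\mathcal R_s^2$, and three ordered pairs of columns
$\mathcal C_s^1,\mathcal C_s^2,\mathcal C_s^3$. Write
$\mathcal R_s^0:=(w_{s-1},a_s)$ and $\mathcal R_s^3:=(w_s,b_s)$, and define
\[
U_{s,1}:=\diag(\omega^{s-1},1),\qquad U_{s,l+1}:=\mu N_lU_{s,l}\quad(l=1,2).
\]
For $l=1,2,3$, the columns $\mathcal C_s^l$ contain the block $U_{s,l}$ in the
rows $\mathcal R_s^{l-1}$, the block $N_lU_{s,l}$ in the rows $\mathcal R_s^l$,
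and zeros elsewhere. The last block of stage $s$ is diagonal:
\begin{equation}\label{elast}
N_3U_{s,3}=\diag(\omega^s/\mu,\ 9.768\,\mu^2).
\end{equation}
Append $k+1$ zero columns, so that $H$ is square of order $7k+1$. Every row and
column has at most four nonzero entries, each of modulus less than $12$. Hence
$\|H\|<48$.

Let $a_s'$ and $b_s'$ be the second columns of $\mathcal C_s^1$ and of
$\mathcal C_s^3$, respectively. We record three facts.
\begin{itemize}
\item The only nonzero entry of row $a_s$ is in column $a_s'$, and the only
nonzero entry of row $b_s$ is in column $b_s'$.
\item Column $a_s'$ has the entry $1$ in row $a_s$, the entries $\mp0.6$ in the
rows $\mathcal R_s^1$, and zeros elsewhere.
\item Column $b_s'$ has the entry $9.768\mu^2$ in row $b_s$, the entries
$\mp4.44\mu^2$ in the rows $\mathcal R_s^2$, and zeros elsewhere.
\end{itemize}
So each of the entries at $(a_s,a_s')$ and $(b_s,b_s')$ is forced, as a
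$1\times1$ submatrix, both in its row and in its column.

\medskip
{\em The run.} During stage $s$, the generator is the direct sum of one
$2\times2$ block of that stage, the entries at $(b_p,b_p')$ for $p<s$, and the
entries at $(a_p,a_p')$ for $p>s$. We call the $2\times2$ block {\em active}. The
initial columns are $\mathcal C_1^1$ and $a_2',\dots,a_k'$.

In both strips of such a generator, the columns (or rows) of different summands
have disjoint supports. Up to permutations and zero rows (or columns), the strip
is thus block diagonal. A locally $1.09$-maximal submatrix must then be a direct
sum of locally $1.09$-maximal submatrices of the blocks. The inactive entries
stay in place, and it remains to follow the active block.

If the active columns are $\mathcal C_s^l$, then Lemma \ref{lblock} forces the
rows $\mathcal R_s^l$.

If the active rows are $\mathcal R_s^l$ with $l\in\{1,2\}$, then their nonzero
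part is $(N_lU_{s,l}\mid\mu N_lU_{s,l})$. Lemma \ref{lblock} with $N=\mu I_2$
forces the columns $\mathcal C_s^{l+1}$.

Let the active rows be $\mathcal R_s^3=(w_s,b_s)$. Row $b_s$ keeps column $b_s'$.
For $s<k$, row $w_s$ has exactly two nonzero entries: $\omega^s/\mu$ in the first
column of $\mathcal C_s^3$ and $\omega^s$ in the first column of
$\mathcal C_{s+1}^1$. The second one is forced. Together with the entry at
$(a_{s+1},a_{s+1}')$ it forms the block $U_{s+1,1}$, and stage $s+1$ begins. For
$s=k$, row $w_k$ has only one nonzero entry, and the generator never changes
again.

Thus all generators $G_t$ are forced, and the last one is reached at step
$T=6k-1$. We have $G_1=\diag(N_1,I_{k-1})$. The columns of $N_1$ are orthogonal,
so $\|G_1^{-1}\|=1/(0.6\sqrt2)<1.2$. By (\ref{elast}),
$\|G_T^{-1}\|_C=\mu\,\omega^{-k}>e^{0.03k}$.

\medskip
{\em Inversion.} Replace $H$ by $H+\eta I$. For all small $\eta>0$ this matrix is
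nonsingular and the strict norm bounds above remain true. The run visits finitely
many strips, so by Lemma \ref{llim} the same index sets remain forced. Put
$B:=H^{-T}$ and take the complementary run. Lemma \ref{ljac} gives the bounds on
$E_1$ and $E_T$, and also $\|A_1^{-1}\|\le48+1.2\cdot48^2<3000$.
\end{proof}

\section{Moving the Input Close to a Low Rank Matrix}\label{slift}

We replace every row and column of $B$ by a group of rows or columns. The volumes
that steer the iterations will be preserved, while the singular values change.

\begin{definition}\label{dgad}
A {\em gadget} of width $g$ is a matrix $(p\mid P)$ with $g$ columns, the first
of which is $p$, that has the following properties.
\begin{itemize}
\item[(a)] The largest volume of its $g\times g$ submatrices is $1$, and it is
attained on a unique row set, called {\em full}.
\item[(b)] The largest volume of the $(g-1)\times(g-1)$ submatrices of $P$ is
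$1$, and it is attained on a unique row set, called {\em reduced}.
\item[(c)] Adding a suitable row to the reduced set gives a $g\times g$ submatrix
of volume at least $1/2$.
\end{itemize}
\end{definition}

We use three gadgets. The {\em trivial gadget} is the $1\times1$ matrix $(1)$;
its reduced set is empty. For the other two, let $g\ge2$.

The {\em square gadget} is the $g\times g$ matrix with
\[
p=\frac2{g+1}\one,\qquad P=\stack{-\frac12\one^T}{I_{g-1}} .
\]
Adding half of each of the other rows to the first row turns it into
$(1,0,\dots,0)$, so the determinant is $1$. Deleting the first row of $P$ leaves
volume $1$, and deleting any other row leaves volume $1/2$. Hence (a)--(c) hold.
We will use the bound
\begin{equation}\label{esq}
\|p\|^2\le4/g .
\end{equation}

For the {\em fan gadget}, choose $\theta\in(0,1)$ with $g\theta^{g-1}>g-1$, and
put $\kappa:=1/(g\theta^{g-1})$. Let $F$ be the $(2g-1)\times g$ matrix with rows
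\[
e_1^T,\dots,e_g^T\qquad\text{and}\qquad\theta(e_i-e_{i+1})^T\quad(1\le i<g).
\]
The gadget is $FM$, where $M$ is any $g\times g$ matrix such that $|\det M|=1$
and the first row of $M^{-1}$ is $\kappa\one^T$.

\begin{lemma}\label{lfan}
$FM$ is a gadget. Its full submatrix is $M$, and the first row of $M^{-1}$ has
squared norm at most $4/g$.
\end{lemma}

\begin{proof}
With $\theta$ replaced by $1$, the matrix $F$ would be the edge--vertex incidence
matrix of a directed graph with one vertex deleted. Such a matrix is totally
unimodular \cite[Section 19.3]{S86}. So a $g\times g$ minor of $F$ that uses $j$
difference rows has modulus $0$ or $\theta^j$. This proves (a), with the full set
formed by the first $g$ rows.

Let $Y$ consist of $g-1$ rows of $F$. Since $\kappa\one^TM=e_1^T$, the last $g-1$
columns of $YM$ have volume
\[
\Big|\det\stack{\kappa\one^T}Y\Big|
=\kappa\,\Big|\sum_{i=1}^g\det\stack{e_i^T}Y\Big| .
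\]
If $Y$ consists of all the difference rows, then the $g$ terms are equal and have
modulus $\theta^{g-1}$, so the volume is $1$. Otherwise $Y$ contains some
$e_i^T$. One term then vanishes, and the volume is at most $\kappa(g-1)<1$. This
proves (b). Property (c) holds because $\theta^{g-1}>1/2$. Finally,
$g\kappa^2<g/(g-1)^2\le4/g$.
\end{proof}

Take $B$ and its index sets $\I_t,\J_t$ from Theorem \ref{tbase}. Assign the
square gadget to every row outside $\I_1$ and to every column outside $\J_1$. To
the rows in $\I_1$ and the columns in $\J_1$ assign the fan gadget in
{\em version (i)} and the trivial gadget in {\em version (ii)}. Let
$(p_i\mid P_i)$ and $(q_j\mid Q_j)$ be the gadgets of row $i$ and column $j$.
Form the rectangular block diagonal matrices
\[
P':=\diag(p_i),\quad P'':=\diag(P_i),\quad Q':=\diag(q_j),\quad Q'':=\diag(Q_j).
\]
The matrices $P''$ and $Q''$ have the same number $d\le(7k+1)(g-1)$ of columns.
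Define
\begin{equation}\label{elift}
W:=P'BQ'^T+L\,P''Q''^T,\qquad r_0:=6k+d\le8kg .
\end{equation}

\begin{theorem}\label{tlift}
For all large $L$ there is a run of exact iterations on $W$, with
$r_0\times r_0$ generators, in which every step has a unique maximizer and the
generators are constant from step $T=6k-1$ on. It satisfies
\[
\sigma_{r_0+1}(W)\le4.8/g,\qquad\|E_T\|_C\ge e^{0.03k}/4 .
\]
In version (i), $\|A_1^{-1}\|\le12000/g$. In version (ii),
$\|A_1^{-1}\|\le3000$ and every generator is forced.
\end{theorem}

\begin{proof}
{\em Volumes.} Say that a row set $\hat\I$ of $W$ {\em lies over} a row set $\I$
of $B$ if the number of its rows in the gadget of $i$ equals the width of that
gadget for $i\in\I$, and is one less for $i\notin\I$. In this case the matrix
\[
P(\hat\I):=(P'_{\hat\I,\I}\mid P''_{\hat\I,:})
\]
is, up to the order of its columns, block diagonal with square blocks. Let
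$\pi(\hat\I)$ be its volume. By (a) and (b), $\pi(\hat\I)\le1$, with equality for
exactly one set over $\I$. This set, denoted $\I^\uparrow$, consists of the full
sets for $i\in\I$ and the reduced sets for $i\notin\I$. We use the same notation
for columns, with $Q$ in place of $P$.

Apply the Cauchy--Binet formula to
$W=(P'\mid P'')\diag(B,LI_d)(Q'\mid Q'')^T$. A minor of $W$ is a polynomial in
$L$ of degree at most $d$. The coefficient of $L^d$ comes from the terms that use
all columns of $P''$ and $Q''$. A square block diagonal matrix with a nonsquare
block is singular, so at most one of these terms is nonzero. Hence
\begin{equation}\label{elimit}
\lim_{L\to\infty}L^{-d}\,v_2(W_{\hat\I,\hat\J})
=\pi(\hat\I)\,\pi(\hat\J)\,v_2(B_{\I,\J})
\end{equation}
if $\hat\I$ and $\hat\J$ have equal size and lie over $\I$ and $\J$. The limit is
$0$ if one of them lies over no set.

\medskip
{\em The run.} Every step of the run on $B$ has a unique maximizer, and only
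finitely many strips occur. By (\ref{elimit}), for large $L$ the exact iterations
on $W$ that start from $\J_1^\uparrow$ have unique maximizers, and their index
sets are $\I_t^\uparrow,\J_t^\uparrow$.

In version (ii) we check the hypothesis of Lemma \ref{llim}, say for the column
strip $\J_t^\uparrow$ of an odd step $t$. Let $\hat\I$ have a positive limit
(\ref{elimit}) that no neighbor exceeds by a factor greater than $1.09$. Then
$\hat\I$ lies over some $\I$. If $\pi(\hat\I)<1$, then in some square gadget
$\hat\I$ omits a row other than the first. One exchange would then double
$\pi(\hat\I)$, which is impossible. So $\hat\I=\I^\uparrow$. For trivial and
square gadgets the reduced set is contained in the full set. Therefore neighbors
$\I,\I'$ give neighbors $\I^\uparrow,\I'^\uparrow$. It follows that
$B_{\I,\J_t}$ is locally $1.09$-maximal, and so $\I=\I_t$. Thus all generators
are forced for large $L$.

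\medskip
{\em The distance to rank $r_0$.} Let $S$ be the first error matrix of the run on
$B$. Then $B-S$ has rank $6k$, and so $W-P'SQ'^T$ has rank at most $r_0$. All
nonzero rows and columns of $S$ carry square gadgets. The columns of $P'$ are
mutually orthogonal, and so are those of $Q'$. By (\ref{esq}),
\[
\sigma_{r_0+1}(W)\le\|P'SQ'^T\|\le\frac4g\,\|S\|\le\frac{4.8}g .
\]

\medskip
{\em The first generator.} Write $P_*:=P(\I_1^\uparrow)$,
$Q_*:=Q(\J_1^\uparrow)$, and $A:=B_{\I_1,\J_1}$. For $i\notin\I_1$, the
restriction of $P_i$ to the reduced set is nonsingular, so its columns span the
restriction of $p_i$. Therefore the first generator $A_1$ of the run on $W$
satisfies
\[
P_*^{-1}A_1Q_*^{-T}=\begin{pmatrix}A&*\\ *&LI_d+*\end{pmatrix},
\]
where the blocks marked $*$ do not depend on $L$. Hence
\[
\lim_{L\to\infty}A_1^{-1}=Q_*^{-T}\diag(A^{-1},0)\,P_*^{-1}.
\]
The row of $P_*^{-1}$ that belongs to $i\in\I_1$ is the first row of the inverse
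of the full submatrix of gadget $i$, padded with zeros. These rows have disjoint
supports. Their squared norms are at most $4/g$ in version (i), by Lemma
\ref{lfan}, and equal $1$ in version (ii). The same holds for $Q_*^{-1}$. Since
$\|A^{-1}\|<3000$, the claimed bounds hold for large $L$.

\medskip
{\em The last error.} Choose a position $(i,j)$ at which the last error matrix of
the run on $B$ has modulus greater than $e^{0.03k}$. By (c), we can add one row
to $\I_T^\uparrow$ and one column to $\J_T^\uparrow$ so that the new sets lie
over $\I_T\cup\{i\}$ and $\J_T\cup\{j\}$ and both have $\pi\ge1/2$. By Lemma
\ref{lgt} and (\ref{elimit}), the modulus of the corresponding entry of $E_T$
tends to a limit greater than $e^{0.03k}/4$.
\end{proof}

\section{Proof of Main Result 3}\label{sthree}

For claim (i), use version (i) with $g:=\lceil240/\sqrt\delta\,\rceil$. For claim
(ii), use version (ii) with $g:=\lceil14400/\delta\rceil$. Take $c_0:=120000$. In
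both cases $r\ge8g$, and so
\[
k:=\lfloor r/(8g)\rfloor\ge\max\{1,\ r/(16g)\}.
\]
Theorem \ref{tlift} gives $\delta_1\le57600/g^2\le\delta$ in the first case and
$\delta_1\le14400/g\le\delta$ in the second.

Every gadget has at most twice as many rows as it contributes to
$\I_1^\uparrow$ or to $\J_1^\uparrow$. Hence the matrix (\ref{elift}) has order
at most $2r_0$, and $r_0\le8kg\le r$. Take its direct sum with $LI_{r-r_0}$,
include the new indices in all generators, and append zero rows and columns up to
the size $2r\times2r$. A nonsingular submatrix of any strip of the run must
contain the whole block $LI_{r-r_0}$ and no zero row or column. So, for large
$L$, the run, its uniqueness properties, and the bounds of Theorem \ref{tlift}
are preserved with $r$ in place of $r_0$.

Since $E_T\ne0$, we have $\sigma>0$. Using $e^{2y}\ge ye^y$, we obtain
\[
\frac{\|E_T\|_C}{\sigma}\ge\frac g{20}\,e^{0.03k}
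\ge\frac{0.015\,gk}{20}\,e^{0.015k}\ge\frac r{22000}\,e^{r/(1100g)} .
\]
Here $g\le241/\sqrt\delta$ in case (i) and $g\le14401/\delta$ in case (ii). This
proves both error bounds with an absolute constant $c$. Finally,
$v_2(A_t)\le v_2(A_T)$ for all $t$, so Lemma \ref{lgt} gives
\[
\frac{V(W)}{v_2(A_t)}\ge\frac{\|E_T\|_C}{(r+1)\sigma},
\]
and the bounds on the volume follow. \qed

\end{document}
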